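# A Sharp Hölder Threshold for MAP Convergence of Annealed PnP on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealed Plug-and-Play (PnP) with the exact MMSE denoiser is known to approach the stationary set of the Maximum a Posteriori (MAP) objective when the prior has a smooth density on an affine subspace. We show how far this guarantee extends to curved supports. On a $C^{1,\alpha}$ manifold, denoising at level $\sigma$ adds a tangential force that can be of order $\sigma^{2\alpha-1}$. For every $\alpha\le 1/2$ we construct a closed curve on which this force overrides any data force below a prescribed bound. If the initial level $\sigma_0$ is small and the injected noise is below $\sigma_k^{1+\alpha}$ by a squared logarithm, iterates started on the curve stay within $O(\sigma_0)$ of their starting point forever, with high probability, for every nonincreasing schedule. A truncated construction gives an $\Omega(\kappa^4)$ iteration lower bound for noiseless annealing from small $\sigma_0$ on analytic curves of curvature at most $\kappa$. Conversely, for regular polynomial schedules and under a Sard condition that is automatic for curves, runs that approach the manifold converge to the stationary set when $\alpha>1/2$. They also do so when $1/4<\alpha\le1/2$, provided the injected noise is $\sigma_k^{1+\theta}$ with $1/2-\alpha<\theta<\alpha$. The regularity exponent $1/2$ is therefore sharp, and the noise exponent $1+\alpha$ is sharp for $1/4<\alpha\le 1/2$.

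## 1 Introduction

Reconstruction from incomplete measurements depends on a model of plausible signals. PnP methods supply this model through a denoiser placed inside a splitting algorithm (Venkatakrishnan et al., 2013). A score model provides the posterior mean under Gaussian noise (Efron, 2011), whereas a MAP algorithm calls for the posterior mode. Annealing is meant to close this gap, since the two estimators approach each other as the noise level vanishes.

Anonymous (2027) makes this precise for a primal-dual method. Its iterates approach the MAP-stationary set when the prior has a smooth positive density on $\mathbb R^d$ or on an affine subspace. That work also identifies a tradeoff. Noise injected at the denoising level aligns the denoiser input with the training geometry, but is too large for the convergence theorem. The alignment result covers curved manifolds, while the convergence result does not.

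This leaves two questions. How irregular can the support be before convergence fails? And if alignment is given up, is it always safe to inject less noise? The MAP problem makes sense on every $C^1$ manifold, so one might expect $C^1$ regularity to suffice. We show that the denoiser needs another half derivative. At or below that threshold, too little noise causes failure even when the score is exact.

### 1.1 Contributions

- **Freezing at regularity $C^{1,1/2}$.** We identify the tangential bias of the denoiser as the gradient of a Gaussian Poincaré deficit. We then build a curve on which this bias pins the iterates near any starting point, for every nonincreasing schedule with small initial level and small injected noise (Theorem 1).
- **A lower bound for smooth supports.** On analytic curves of curvature at most $\kappa$, noiseless annealing from a small level can require $\Omega(\kappa^4)$ iterations (Theorem 2).
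- **Matching convergence results.** Under schedule and Sard conditions, runs that approach the support converge to the stationary set in every dimension when $\alpha>1/2$. For $1/4<\alpha\le1/2$, noise polynomially above the freezing level, within a stated window, restores convergence (Theorem 3).

## 2 Background and Related Work

### 2.1 Inverse Problems with Manifold Priors

**Assumption 1.** *The set $S\subset\mathbb R^d$ is a compact embedded $C^{1,\alpha}$ manifold without boundary, of dimension $1\le r<d$, with $0<\alpha<1$. The prior is $p_0=e^{-g}\,\mathrm{vol}_S$ for some compactly supported $g\in C^1(\mathbb R^d)$.*

**Assumption 2.** *The data term $h:\mathbb R^m\to\mathbb R$ is $\beta$-weakly convex with $\beta\ge0$, the operator $A$ is linear, $\gamma>2\beta$, and $\lambda>0$.*

Let $P_x$ be the orthogonal projector onto the tangent space $T_xS$. The MAP problem is to minimize $F=h\circ A+\lambda g$ over $S$. Its stationary set is
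$$\mathcal C=\{x\in S:\ 0\in P_x\partial F(x)\},\qquad \partial F(x)=A^\top\partial h(Ax)+\lambda\nabla g(x).$$

Let $D_\sigma(u)$ be the posterior mean of a sample from $p_0$, given its observation $u$ under $\mathcal N(0,\sigma^2I_d)$ noise. With deterministic $\sigma_k>0$, $\rho_k\ge0$ and $\tau_k=\sigma_k^2/\lambda$, the method of Anonymous (2027) is
$$\begin{aligned}
z^{k+1}&=\operatorname{prox}_{h/\gamma}(Ax^k+w^k/\gamma),\qquad w^{k+1}=w^k+\gamma(Ax^k-z^{k+1}),\\
x^{k+1}&=D_{\sigma_k}(x^k-\tau_kA^\top w^{k+1}+\rho_kn^k),
\end{aligned}\tag{1}$$
where the $n^k$ are independent standard Gaussian vectors.

The iterates lie in the convex hull of $S$ for $k\ge1$. Lemmas D.1 and D.2 of that paper therefore give three facts under Assumption 2. The sequence $(w^k)$ has a deterministic bound. We have $w^{k+1}\in\partial h(z^{k+1})$. Finally, $x^{k+1}-x^k\to0$ implies $Ax^k-z^{k+1}\to0$.

Thus (1) is a special case of
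$$x^{k+1}=D_{\sigma_k}(x^k-\sigma_k^2G_k+\rho_kn^k),\qquad \|G_k\|\le B,\tag{2}$$
where the data force $G_k$ is any measurable function of $n^0,\dots,n^{k-1}$. Our lower bounds hold for (2). They therefore also cover proximal-gradient PnP with stepsizes of order $\sigma_k^2$.

### 2.2 Related Work

**Convergence of annealed PnP.** Pesme et al. (2025) and Lagier et al. (2026) obtain MAP convergence for smooth log-concave priors. Park et al. (2026) treat annealing for a continuously differentiable log-density on $\mathbb R^d$. Hurault (2026) allows compactly supported priors, but anneals to a positive floor and proves stationarity for the objective at that floor. The closest result is Proposition 4 of Anonymous (2027), on affine supports. Our examples lie outside its hypotheses and limit how far they can be relaxed.

**Scores near manifolds.** Kharitenko et al. (2025) show that the denoiser approximates the projection onto a $C^3$ manifold and use this for Riemannian optimization. Li et al. (2026) separate the scales of geometry and density on $C^4$ manifolds, and Brosse & Dalalyan (2026) treat boundaries and corners. On smooth manifolds, curvature corrections of order $\sigma^2$ are classical for Gaussian kernels (Coifman & Lafon, 2006). Rawal (2026) finds a density-independent tangential drift of that order in the score-matching target. These corrections vanish with $\sigma$, whereas the force studied here need not. The relation between density ratios and Hölder regularity of the support is also a theme of geometric measure theory (David et al., 2001; Preiss et al., 2009).

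**Pinning and homogenization.** That fine oscillations of an energy can stop a gradient flow is known from models of wiggly energies (Abeyaratne et al., 1996). Here the denoiser creates the oscillations, and their scale follows the schedule. Our convergence proof borrows harmonic coordinates from homogenization (Kozlov, 1985). It ends with the differential-inclusion argument of Benaïm et al. (2005) and Davis et al. (2020).

## 3 The Denoiser near a Rough Manifold

This section works under Assumption 1, with $\sigma$ small. The denoiser still attracts points to $S$, although nearest points on $S$ need not be unique.

**Proposition 1.** *For $u\in\mathbb R^d$ and $\delta=\operatorname{dist}(u,S)$,*
$$\|D_\sigma(u)-u\|\le C(\delta+\sigma),\qquad \operatorname{dist}(D_\sigma(u),S)\le C(\delta+\sigma)^{1+\alpha}.$$

*Proof.* See Appendix B. □

To describe motion along $S$, fix $a\in S$ and write $x=a+\sigma(t,v)$, with $t$ tangent and $v$ normal at $a$. We call these coordinates the *frame* $(a,\sigma)$. Within a fixed distance of $a$, the manifold is the graph of a function $f_a$ over $T_aS$. Extend $f_a$ to all of $T_aS$ by a fixed cutoff, and put $f(t)=f_a(\sigma t)/\sigma$. Then $\nabla f$ is bounded and
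$$\|\nabla f(t)\|\le C\varepsilon\|t\|^\alpha,\qquad \|f(t)\|\le C\varepsilon\|t\|^{1+\alpha},\qquad \varepsilon:=\sigma^\alpha.\tag{3}$$
For $Z\sim\mathcal N(0,I_r)$, define
$$\bar f(t)=\mathbb Ef(t+Z),\qquad W(t)=\tfrac12\Big(\mathbb E\|\nabla f(t+Z)\|_F^2-\mathbb E\|f(t+Z)-\bar f(t)\|^2\Big).\tag{4}$$
Thus $2W$ is the deficit in the Gaussian Poincaré inequality. Differentiating the Gaussian kernel shows that $\bar f=O(\varepsilon)$ and $W=O(\varepsilon^2)$ on bounded sets, together with their derivatives of each order.

**Proposition 2.** *Let $t$ range over a bounded set, and let $\|v\|\le\nu$ with $\varepsilon\le\nu\le1$. In the frame $(a,\sigma)$, the denoiser maps $(t,v)$ to $(T,V)$, where*
$$\begin{aligned}
T&=t+\nabla\bar f(t)^\top(v-\bar f(t))+\nabla W(t)-\sigma P_a\nabla g(a)+O(\varepsilon^2\nu^2)+o(\sigma),\\
V&=\bar f(T)+O(\varepsilon^2\nu+\varepsilon\sigma).
\end{aligned}$$

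*Proof.* See Appendix B. □

In these units, the prior density and the data move an iterate by $O(\sigma)$ per step, while $\nabla W$ moves it by $O(\sigma^{2\alpha})$. The two orders agree at $\alpha=1/2$.

## 4 Theoretical Results

Write $\delta_k=\operatorname{dist}(x^k,S)$ and $\ell_k=\log((k+2)/\sigma_k)$. We first state the lower bounds and then the convergence result that matches them.

### 4.1 Freezing

**Theorem 1.** *Let $0<\alpha\le1/2$ and $B\ge1$. There are a closed embedded $C^{1,\alpha}$ curve $S\subset\mathbb R^2$, within $1/10$ of the unit circle in $C^1$, and constants $C,\sigma_*>0$ with the following property. Let $p_0$ be uniform on $S$, let $(\sigma_k)$ be nonincreasing, and suppose that $\sigma_0,\delta_0\le\sigma_*$ and*
$$\rho_k\le\sigma_k^{1+\alpha}/\ell_k^2\quad\text{for all }k.\tag{5}$$
*Then, with probability at least $1-\sigma_0$, the iterates (2) satisfy*
$$\sup_k\|x^k-x^0\|\le C(\sigma_0+\delta_0),$$
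*and they converge to a point of $S$ if $\sigma_k\to0$. When $\rho_k\equiv0$, these conclusions hold surely. When $\alpha<1/2$, the curve does not depend on $B$.*

*Proof.* See Appendix D. □

The theorem allows $\sum_k\sigma_k^2=\infty$, so the total stepsize may be infinite. The limit is nevertheless determined, up to $O(\sigma_0+\delta_0)$, by the initialization alone. The next result shows that a larger initial level does not rule out failure.

**Corollary 1.** *Let $S$ be the curve of Theorem 1 for $B=5$, with the uniform prior. Take $A=(1\ \ 0)$, $h(z)=(z-3)^2/2$, $\lambda=1$, any $\gamma>0$, $w^0=0$ and $\|x^0\|\le2$. Suppose $\sigma_k\downarrow0$, $\rho_k>0$, and (5) holds for all large $k$. Then, for every open arc of $S$, the iterates (1) converge to a point of that arc with positive probability. The set $\mathcal C$ lies within $1/10$ of $\{(\pm1,0)\}$, so nonstationary limits have positive probability.*

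*Proof.* See Appendix D. □

### 4.2 Dependence on Curvature

The same mechanism slows the method on smooth supports.

**Theorem 2.** *For every $B\ge1$ there are $c,\sigma_*,\kappa_0>0$ with the following property. For each $\kappa\ge\kappa_0$, there is a closed embedded real-analytic curve $S\subset\mathbb R^2$ of curvature at most $\kappa$, within $1/10$ of the unit circle in $C^1$, such that*
$$\|x^k-x^0\|\le\tfrac12\qquad\text{for all }k\le c\kappa^4.$$
*This holds for (2) with the uniform prior on $S$, $\rho_k\equiv0$, every $x^0\in S$, and every nonincreasing schedule with $\sigma_0\le\sigma_*$.*

*Proof.* See Appendix D. □

The level $\sigma_*$ does not depend on $\kappa$. The curves pass through $(0,-1)$. For the likelihood of Corollary 1, a run from this point thus needs $\Omega(\kappa^4)$ denoiser calls to come within $1/2$ of $\mathcal C$. The proof shows that the iterates remain pinned until $\sigma_k$ is of order $\kappa^{-2}$, far below the scale $\kappa^{-1}$ set by the curvature.

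### 4.3 MAP Stationarity

**Assumption 3.** *The levels are nonincreasing, with $\sum_k\sigma_k^2=\infty$, $\sigma_{k+1}/\sigma_k=1+O(1/k)$, and $\sigma_k=k^{-s+o(1)}$ for some $s\in(0,1/2]$. The set $F(\mathcal C)$ has empty interior.*

The last condition is the usual weak Sard condition. It always holds when $r=1$ (Appendix E).

**Theorem 3.** *Let Assumptions 1–3 hold, together with one of the following.*

*(i) $\alpha>1/2$, and $\rho_k=O(\sigma_k^{1+\theta})$ for some $\theta>0$.*

*(ii) $1/4<\alpha\le1/2$, $\rho_{k+1}/\rho_k=1+O(1/k)$, and $\rho_k=\sigma_k^{1+\theta+o(1)}$ with $1/2-\alpha<\theta<\alpha$.*

*Then, almost surely on the event $\{\liminf_k\delta_k=0\}$, the iterates (1) satisfy*
$$\operatorname{dist}(x^k,\mathcal C)\to0,\qquad F(x^k)\text{ converges}.$$
*This event has probability one, from every initialization, if $\limsup_k\rho_k/\sigma_k^2=\infty$.*

*Proof.* See Appendix E. □

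The restriction to this event is needed in general. With no noise and no data force, the center of a uniformly weighted circle is a fixed point.

**The regularity threshold.** The experiments of Anonymous (2027) end with the schedule
$$\sigma_k=\frac{c}{\sqrt{(k+1)\log(k+2)}},\qquad \rho_k=\frac c{k+1}.$$
Continued indefinitely, it meets the schedule conditions of Theorem 3(i) and has $\rho_k/\sigma_k^2\to\infty$. It also satisfies (5) for large $k$ when $\alpha\le1/2$. Hence, with this schedule, *the method approaches $\mathcal C$ almost surely for all problems on closed $C^{1,\alpha}$ curves satisfying Assumptions 1–2 if and only if $\alpha>1/2$.*

**The noise threshold.** Table 1 collects the results for power-law noise. They add a lower limit on the injected noise to the tradeoff of Anonymous (2027). The convergent window is compatible with that paper's summability conditions, for example when $\sigma_k=(k+1)^{-1/2}$.

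Table 1: Outcomes for $\rho_k=\sigma_k^{1+\theta}$, $\theta>0$, under Assumptions 1–3.

| Regularity | Noise exponent | Outcome |
|---|---|---|
| $\alpha>1/2$ | any | Convergence as in Theorem 3 |
| $1/4<\alpha\le1/2$ | $1/2-\alpha<\theta<\alpha$ | Convergence as in Theorem 3 |
| $0<\alpha\le1/2$ | $\theta>\alpha$ | Nonstationary limits for some prior |

**Remark 1.** The failure is caused by the posterior mean. Suppose $\rho_k=0$ and $D_{\sigma_k}$ is replaced by a proximal map of $\sigma_k^2g$ constrained to $S$. Steps from $S$ then have length $O(\tau_k)$. On any $C^1$ manifold, optimality gives
$$x^{k+1}-x^k=-\tau_kP_{x^k}\big(A^\top w^{k+1}+\lambda\nabla g(x^k)\big)+o(\tau_k).$$
This implies (18) below in any $C^1$ chart. Under Assumptions 2–3, the end of Appendix E then gives convergence to $\mathcal C$.

## 5 Conclusions

Annealed MMSE denoising needs more regularity of the support than the MAP problem does. The threshold is $C^{1,1/2}$, where the Poincaré deficit of the support becomes as strong as the likelihood. For $1/4<\alpha\le1/2$, the injected noise needed to overcome it has exponent exactly $1+\alpha$. For $\alpha\le 1/2$ we have not settled the critical case $\theta=\alpha$ or the range $0<\theta\le\min\{\alpha,1/2-\alpha\}$. In particular, we do not know whether any noise level restores convergence when $\alpha\le1/4$. All results concern exact denoisers and data steps of order $\sigma_k^2$.

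## A Notation

We set $\eta_k=\rho_k/\sigma_k$, and $\mathcal F_k$ is generated by $n^0,\dots,n^{k-1}$. The index $k$ is dropped within a single step. For vector-valued maps, $\nabla$ is the Jacobian.

All $O(\cdot)$ and $o(\cdot)$ terms refer to $\sigma\to0$ and are uniform in the base point $a$. They depend on $S$ only through bounds on its diameter, its volume, the radius of its graph neighborhoods, and the $C^{1,\alpha}$ norms of the $f_a$.

## B Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $a$ be a nearest point to $u$, and let $Y$ have the posterior law. Integrating over the ball of radius $\sigma$ about $a$ gives
$$\int e^{-\|y-u\|^2/2\sigma^2}p_0(dy)\ge c\sigma^re^{-(\delta+\sigma)^2/2\sigma^2}.$$
Every ball of radius $t$ has mass at most $Ct^r$, so $\int e^{-\|y-u\|^2/4\sigma^2}p_0(dy)\le C\sigma^r$. Hence
$$\mathbb Ee^{\|Y-u\|^2/4\sigma^2}\le Ce^{(\delta+\sigma)^2/2\sigma^2}.$$
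Jensen's inequality yields $\mathbb E\|Y-u\|^2\le C(\delta+\sigma)^2$, which proves the first bound.

On $S$ we have $\|(I-P_a)(y-a)\|\le C\|y-a\|^{1+\alpha}$. Thus $\mathbb EY-a$ has tangential part $O(\delta+\sigma)$ and normal part $O((\delta+\sigma)^{1+\alpha})$. For small $\delta+\sigma$, the second bound follows by comparing $\mathbb EY$ with the point of $S$ above its tangential part. Otherwise it follows from the first bound. □

*Proof of Proposition 2.* Replacing $S$ by the extended graph changes the posterior integrals by $O(e^{-c/\sigma^2})$. The posterior of the tangential coordinate is then $\mathcal N(t,I_r)$ reweighted by $e^U$, where
$$U(u)=\langle v,f(u)\rangle-\tfrac12\|f(u)\|^2+\log\mathcal J(u)-g\big(a+\sigma(u,f(u))\big)+g(a)$$
and $\mathcal J=\det(I+\nabla f^\top\nabla f)^{1/2}$.

The function $U$ is bounded above, because its first two terms sum to at most $\|v\|^2/2$. So $|e^U-1-U|\le CU^2$. By (3), $|U(u)|\le C(\varepsilon\nu+\sigma)(1+\|u\|)^4$. It follows that
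$$T-t=\mathbb E[Z\,U(t+Z)]+O\big((\varepsilon\nu+\sigma)^2\big),\qquad V=\bar f(t)+O\big(\varepsilon(\varepsilon\nu+\sigma)\big).$$
Since $T-t=O(\varepsilon\nu+\sigma)$ and $\nabla\bar f=O(\varepsilon)$, the formula for $V$ follows.

Next, $\log\mathcal J=\frac12\|\nabla f\|_F^2+O(\|\nabla f\|^4)$. Uniform continuity of $\nabla g$ and dominated convergence show that the terms involving $g$ contribute $-\sigma P_a\nabla g(a)+o(\sigma)$ to $T-t$. By Gaussian integration by parts, the remaining terms contribute
$$\nabla\bar f(t)^\top v+\tfrac12\nabla_t\,\mathbb E\big[\|\nabla f(t+Z)\|_F^2-\|f(t+Z)\|^2\big]+O(\varepsilon^4).$$
Substituting $\mathbb E\|f\|^2=\|\bar f\|^2+\mathbb E\|f-\bar f\|^2$ gives the formula for $T$. □

## C One Step of the Iteration

Here $(\sigma_k)$ is nonincreasing and $B\sigma_k+\eta_k\ell_k\le1$. The noise is *truncated*, meaning that $n^k$ is replaced by $n^k\mathbf 1\{\|n^k\|\le\ell_k\}$. Its law remains invariant under orthogonal maps.

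The denoiser input is then within $\sigma_k$ of $x^k$. For small $\sigma_*$ and $\delta_k,\sigma_k\le\sigma_*$, Proposition 1 gives
$$\|x^{k+1}-x^k\|\le C(\delta_k+\sigma_k),\qquad \delta_{k+1}\le C(\delta_k+2\sigma_k)^{1+\alpha}\le\tfrac18(\delta_k+2\sigma_k).\tag{6}$$
In particular, the condition $\delta_k\le\sigma_*$ persists.

Call step $k$ *regular* if $\delta_{k-2}\le\sigma_{k-2}\le2\sigma_k$. By (6), a regular step has $\delta_{k-1},\delta_k,\delta_{k+1}=O(\sigma_k^{1+\alpha})$. Put
$$\nu_k=\sigma_k^\alpha+\eta_{k-1}\ell_{k-1}+\eta_k\ell_k,\qquad \Delta_k=(\sigma_{k-1}-\sigma_k)/\sigma_k.$$

**Lemma C.1.** *Let step $k$ be regular, with $\nu_k$ small. Let $a\in S$ be $\mathcal F_k$-measurable with $\|x^k-a\|\le2\sigma_k$. In the frame $(a,\sigma_k)$, let $(t,v)$ and $(t',v')$ be the coordinates of $x^k$ and $x^{k+1}$, and split $n^k=(\xi,\zeta)$ into tangent and normal parts. Then*
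$$v=\bar f(t)+O(\varepsilon^2\nu+\varepsilon\sigma+\varepsilon\Delta_k),\qquad v'=\bar f(t')+O(\varepsilon^2\nu+\varepsilon\sigma),\tag{7}$$
$$t'=t+\nabla W(t)-\sigma P_a(G_k+\nabla g(a))+M_k+O(\varepsilon^2\nu^2+\varepsilon^2\Delta_k)+o(\sigma),\tag{8}$$
*where*
$$M_k=\eta\xi+\eta\nabla\bar f(t+\eta\xi)^\top\zeta+\eta E\xi$$
*and $E=O(\varepsilon^2)$ is an $\mathcal F_k$-measurable matrix. Moreover, $\mathbb E[M_k\mid\mathcal F_k]=0$, $\|M_k\|\le C\eta\ell_k$, and $\|x^{k+1}-x^k\|\le C\sigma\nu$.*

*Proof.* The input of step $k-1$ is within $O(\sigma)$ of $a$ and within $O(\sigma\nu)$ of $S$. Apply Proposition 2 to it in the frame $(a,\sigma_{k-1})$. After rescaling,
$$v=\mathbb Ef(t+(1+\Delta_k)Z)+O(\varepsilon^2\nu+\varepsilon\sigma).$$
With (3), this proves the first part of (7).

The input of step $k$ is $(t+\eta\xi,v+\eta\zeta)-\sigma G_k$. Proposition 2 gives the second part of (7). With $\hat t=t+\eta\xi$, it also gives
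$$t'=\hat t+\nabla\bar f(\hat t)^\top\big(\eta\zeta+\bar f(t)-\bar f(\hat t)\big)+\nabla W(\hat t)-\sigma P_a(G_k+\nabla g(a))$$
up to the error in (8). Here the other appearances of $G_k$ cost $O(\varepsilon\sigma)=o(\sigma)$. Expanding $\nabla\bar f(\hat t)^\top(\bar f(t)-\bar f(\hat t))+\nabla W(\hat t)$ to first order in $\eta\xi$ proves (8), with $E=\nabla^2W(t)-\nabla\bar f(t)^\top\nabla\bar f(t)$.

Each term of $M_k$ is odd in $\xi$ or in $\zeta$, so its conditional mean is zero. The two size bounds follow from (7), (8) and the truncation. □

## D Proofs of the Lower Bounds

We define a curve whose tangent angle is a Weierstrass function. We show that its deficit creates barriers in both directions, at every scale and near every point. We then show that the iterates are unlikely to cross any barrier.

**The curve.** Let $0<\alpha\le1/2$, $\Lambda\ge1$ and $1\le J\le N\le\infty$, with $J$ so large that $\Lambda\sum_{j\ge J}4^{-j\alpha}\le1/100$. Set
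$$\Theta(s)=s+\Lambda\sum_{j=J}^N4^{-j\alpha}\sin(4^js),\qquad \Gamma(s)=(0,-1)+\int_0^s(\cos\Theta,\sin\Theta).\tag{9}$$
Since $\Theta(s+\pi)=\Theta(s)+\pi$, the unit-speed curve $\Gamma$ is $2\pi$-periodic. Its derivative is within $1/100$ of that of $(\sin s,-\cos s)$. It is therefore within $1/10$ of the circle in $C^1$, and
$$\|\Gamma(s)-\Gamma(s')\|\ge(2/\pi-1/100)|s-s'|\qquad\text{for }|s-s'|\le\pi.$$
Splitting the series where $4^j|s-s'|\approx1$ shows that it is $\alpha$-Hölder, uniformly in $N$. Hence $S=\Gamma(\mathbb R)$ satisfies Assumption 1 with constants independent of $N$. We take $g$ constant near $S$.

Define
$$H(s)=-\sum_{j=1}^N4^{-j(1+\alpha)}\cos(4^js),$$
$$Q_\sigma(s)=\tfrac12\big(\mathbb EH'(s+\sigma Z)^2-\sigma^{-2}\operatorname{Var}H(s+\sigma Z)\big),\qquad \Phi_\sigma=\sigma^{1-2\alpha}Q_\sigma'.$$

**Lemma D.1.** *In the frame $(\Gamma(s_0),\sigma)$, oriented by $\Gamma'(s_0)$,*
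$$W'(t)=\Lambda^2\varepsilon^2\big(\Phi_\sigma(s_0+\sigma t)+o(1)\big),$$
*uniformly in $s_0$, $N$ and $|t|\le2$.*

*Proof.* The unscaled tangential coordinate of $\Gamma(s)$ is $u=s-s_0+O(|s-s_0|^{1+2\alpha})$, and $f_a'(u)=\tan(\Theta(s)-\Theta(s_0))$. Since $\Theta-\Lambda H'$ is Lipschitz,
$$f_a'(u)=\Lambda\big(H'(s_0+u)-H'(s_0)\big)+O(|u|^{\alpha'}),\qquad \alpha'=\alpha+2\alpha^2\le\min\{1,3\alpha\}.$$
This extends to all $u$ because $f_a'$ and $H'$ are bounded.

The expression (4) is quadratic in $f$, so the remainder changes $W'$ by $O(\sigma^{\alpha+\alpha'})=o(\varepsilon^2)$. Adding an affine function to $f$ leaves (4) unchanged, because $\mathbb Ef'(t+Z)=\mathbb E[Zf(t+Z)]$. We may therefore replace $f(t)$ by $\Lambda H(s_0+\sigma t)/\sigma$, for which $W(t)=\Lambda^2Q_\sigma(s_0+\sigma t)$. □

**Lemma D.2.** *There are $L\ge1$ and $c\in(0,1/4)$, depending only on $\alpha$, with the following property. If $4^{-N}\le\bar\sigma\le1/4$, every interval of length $L\bar\sigma$ contains points $s_+$ and $s_-$ such that*
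$$\pm\Phi_\sigma(s_\pm+\sigma t)\ge c\qquad\text{for }(1-c)\bar\sigma\le\sigma\le\bar\sigma,\ \ |t|\le2c.$$

*Proof.* Let $\omega,\omega'$ range over $\{\pm4^j:1\le j\le N\}$, and put $b=\sigma\omega$ and $b'=\sigma\omega'$. The identity $\mathbb Ee^{ibZ}=e^{-b^2/2}$ gives
$$\Phi_\sigma(s)=\frac i8\sum_{\omega+\omega'\ne0}\frac{(b+b')K(b,b')}{|bb'|^{1+\alpha}}e^{i(\omega+\omega')s},\qquad K(b,b')=e^{-(b+b')^2/2}\big(e^{bb'}-1-bb'\big).\tag{10}$$
In this sum, $|b+b'|\ge\frac34\max\{|b|,|b'|\}$. Taylor's formula for the exponential therefore gives
$$K+|(b\partial_b+b'\partial_{b'})K|\le C(bb')^2(1+b^2+b'^2)e^{-(b^2+b'^2)/8}.$$
For each fixed $p$, the sum of $|b|^{1-\alpha}(1+|b|)^pe^{-b^2/8}$ over a geometric sequence of ratio $4$ is bounded independently of the sequence. So the coefficients in (10) are absolutely summable, uniformly in $\sigma$ and $N$, with or without the factor $b+b'$. The same estimate yields
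$$|\sigma\partial_s\Phi_\sigma|+|\sigma\partial_\sigma\Phi_\sigma|\le C.\tag{11}$$

Take $\sigma=\bar\sigma$, and choose the frequency $\omega_*$ with $b_*=\bar\sigma\omega_*\in[1,4)$. The terms $\omega=\omega'=\pm\omega_*$ sum to $-c_*\sin(2\omega_*s)$, where
$$c_*=\tfrac12b_*^{-1-2\alpha}K(b_*,b_*)\ge c_0>0.$$
Every other frequency in (10) has modulus at most $5\omega_*/4$ or at least $3\omega_*$. Integrating term by term over an interval $I$ of length $L\bar\sigma$ gives
$$\frac1{|I|}\int_I\Phi_{\bar\sigma}(s)\big(1\mp\sin(2\omega_*s)\big)\,ds=\pm\frac{c_*}2+O(1/L).$$
The weights lie in $[0,2]$. For large $L$, it follows that $\Phi_{\bar\sigma}$ takes a value above $c_0/8$ and a value below $-c_0/8$ on $I$. The bound (11) extends these inequalities to the stated neighborhoods when $c$ is small. □

*Proof of Theorem 1.* Take $N=\infty$ and $c$ from Lemma D.2. Set $\Lambda=1$ if $\alpha<1/2$, and $\Lambda^2=4B/c$ if $\alpha=1/2$. In both cases, $B\sigma\le c\Lambda^2\varepsilon^2/4$ for small $\sigma$.

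The probability that truncation changes some $n^k$ is at most $\sum_ke^{-\ell_k^2/2}\le\sigma_0/2$, if $\sigma_*$ is small. We therefore work with truncated noise. By (5), regular steps have $\nu\le4\varepsilon$.

**Steps far from the curve.** Let $e_k=(\delta_k-\sigma_k/2)_+$. From (6),
$$e_{k+1}\le e_k/8+(\sigma_k-\sigma_{k+1})/2,\qquad\text{so}\qquad \sum_ke_k\le2(\delta_0+\sigma_0).$$
A step with $\delta_k>\sigma_k$ has length at most $Ce_k$. These steps have total length $O(\delta_0+\sigma_0)$.

**Epochs.** For each $\bar\sigma=(1-c)^j\sigma_0$, $j\ge0$, call the set of indices with $(1-c)\bar\sigma<\sigma_k\le\bar\sigma$ an epoch. It is an interval of integers, possibly empty or infinite. Once $\delta_k\le\sigma_k$ holds in an epoch, (6) preserves it for the rest of that epoch. An epoch thus consists of steps with $\delta_k>\sigma_k$, then at most two steps of length $O(\bar\sigma)$, and then a final stretch of regular steps. In the final stretch, the step lengths and the distances to $S$ are $o(\bar\sigma)$.

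**Barriers.** Divide $S$ into arcs of length between $L\bar\sigma$ and $2L\bar\sigma$, and choose $s_+$ and $s_-$ in each. For a point $s_-$, put $a=\Gamma(s_-)$ and $X(x)=\langle x-a,\Gamma'(s_-)\rangle$. Its barrier is the set
$$\{x:\ \|x-a\|\le\bar\sigma,\ |X(x)|\le c\bar\sigma\}.$$
For a step in the final stretch that starts in this barrier, Lemmas C.1, D.1 and D.2 give
$$X(x^{k+1})-X(x^k)\le-\mu+\sigma_kM_k+C\bar\sigma^{2\alpha}(\sigma_{k-1}-\sigma_k),\qquad \mu=c_1\bar\sigma^{1+2\alpha},\tag{12}$$
with $c_1>0$. The last terms sum to $o(\bar\sigma)$ over the stretch.

A passage through the barrier in the direction of increasing $s$ raises $X$ by at least $2c\bar\sigma-o(\bar\sigma)$ during consecutive steps that start inside it. If these steps begin at index $i$, some partial sum $\sum_{k=i}^{i'}(\sigma_kM_k-\mu)$ must therefore exceed $c\bar\sigma$.

Fix $i$, and stop the sum on leaving the barrier or the final stretch. Since $\ell_k$ is increasing, (5) gives $|\sigma_kM_k|\le b_i:=C\bar\sigma^{1+\alpha}/\ell_i$. By Hoeffding's lemma, the stopped process
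$$\exp\Big(2\mu b_i^{-2}\sum_k(\sigma_kM_k-\mu)\Big)$$
is a supermartingale. Its maximal inequality bounds the probability of the passage by
$$\exp(-2\mu c\bar\sigma/b_i^2)=\exp(-c_2\ell_i^2),\qquad c_2>0.$$
The points $s_+$ obstruct passage in the opposite direction in the same way.

The epoch of $i$ has $O(1/\sigma_i)$ barriers. If $\sigma_*$ is small, then $c_2\ell_i\ge3$, and the probability of any forbidden passage is at most
$$C\sum_i\sigma_i^{-1}\Big(\frac{\sigma_i}{i+2}\Big)^3\le\frac{\sigma_0}2.$$
If $\rho_k\equiv0$, then $M_k=0$ and no such passage occurs.

**Conclusion.** Without forbidden passages, each final stretch stays between two barriers at distance $O(L\bar\sigma)$. The levels $\bar\sigma$ sum to $\sigma_0/c$, which proves the displacement bound. If $\sigma_k\to0$, every epoch is finite, and the tails of the same sums show that $(x^k)$ is Cauchy. Its limit lies in $S$ because $e_k\to0$. □

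*Proof of Corollary 1.* Here $w^{k+1}=(w^k+\gamma(Ax^k-3))/(1+\gamma)$ and $\|x^k\|\le2$, so $\|G_k\|\le5$.

Fix a point $a$ of the arc and a large index $k_0$. The input of step $k_0-1$ has a positive density, so with positive probability it is within $\sigma_{k_0-1}$ of $a$. Proposition 1 then gives $\|x^{k_0}-a\|\le C\sigma_{k_0-1}$. Restarting the index at $k_0$ only decreases $\ell_k$, so Theorem 1 applies conditionally on $\mathcal F_{k_0}$. For large $k_0$, it places the limit in the arc with positive probability.

Since $Ax\ne3$ on $S$, stationarity means $\cos\Theta(s)=0$. This forces $s$ to be within $1/100$ of $\pm\pi/2$, and hence $\Gamma(s)$ to be within $1/10$ of $(\pm1,0)$. □

*Proof of Theorem 2.* Take $\alpha=1/2$, with $\Lambda$ and $J$ as above. Let $N$ be the largest integer with $1+2\Lambda2^N\le\kappa$, and choose $\kappa_0$ so that $N\ge J$. The curve (9) is analytic and has curvature $|\Theta'|\le\kappa$.

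The proof of Theorem 1 applies, with constants independent of $N$, to everything except the final stretches of epochs with $\bar\sigma<4^{-N}$. In these stretches $M_k=0$ and $W'=O(\sigma_k)$. Equations (7) and (8) then give
$$\|x^{k+1}-x^k\|\le C\sigma_k^2+C(\sigma_{k-1}-\sigma_k).$$
Hence $\|x^k-x^0\|\le C\sigma_0+Ck\,16^{-N}$ for all $k$. Since $16^N$ is comparable to $\kappa^4$, the claim follows. □

## E Proof of Theorem 3

We construct local coordinates that absorb the drift caused by curvature and by $W$. In these coordinates, the iteration is a stochastic subgradient method with vanishing bias.

By the Borel–Cantelli lemma, almost surely $\|n^k\|\le\ell_k$ for all large $k$. It suffices to prove the convergence claim for noise truncated from an arbitrary fixed index onward. On $\{\liminf_k\delta_k=0\}$, (6) eventually gives
$$\delta_{k+1}/\sigma_{k+1}\le(\delta_k/\sigma_k+2)/4.$$
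So all late steps are regular, and $x^{k+1}-x^k\to0$. In both cases of the theorem, the schedule satisfies
$$\nu_k=O(k^{-c})\text{ for some }c>0,\qquad \varepsilon^2\nu^2=o(\sigma),\qquad \Delta_k=O(1/k),\qquad 1/k\le\sigma_k^{2-o(1)}.\tag{13}$$
In case (i), moreover, $\varepsilon^2=o(\sigma)$. In case (ii), $\varepsilon^2/\eta^2=\sigma^{2(\alpha-\theta)+o(1)}$.

**A smoothed surface.** Near a fixed $a_*\in S$, parametrize $S$ by $X(u)=(u,\varphi(u))$. Here $\varphi\in C^{1,\alpha}$ has compact support, $X(0)=a_*$, and $\nabla\varphi(0)=0$. Let $X_\sigma(u)=\mathbb EX(u+\sigma Z)$, with image $S_\sigma$. Let $\Omega\subset\mathbb R^r$ be a small ball about $0$.

For $a=X(u_a)$ with $u_a\in\bar\Omega$, we have
$$\sigma^{-1}\big(X_{\varsigma\sigma}(u_a+\sigma u)-a\big)=\nabla X(u_a)u+O(\varepsilon).$$
This holds with all derivatives in $(u,\varsigma)$, for bounded $u$ and $\varsigma\in[1/2,2]$. By the inverse function theorem, in the frame $(a,\sigma)$ the surface $S_{\varsigma\sigma}$ is locally a graph $v=q(t,\varsigma)$, where $q$ and its derivatives are $O(\varepsilon)$. Write $q(t)=q(t,1)$.

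**A frame-independent deficit.** Set
$$\pi_\sigma(x)=(2\pi\sigma^2)^{-r/2}\int_Se^{-\|x-y\|^2/2\sigma^2}\,\mathrm{vol}_S(dy),\qquad \widehat W_\sigma=\log\pi_\sigma+\frac{\sigma^2}2\|\nabla\log\pi_\sigma\|^2.$$
In the frame, $\pi_\sigma(t,v)=\mathbb E[\mathcal J(t+Z)e^{-\|f(t+Z)-v\|^2/2}]$ up to an exponentially small term. At $v=q(t)$, Taylor expansion gives
$$\log\pi_\sigma=W-\tfrac12\|\bar f-q\|^2+O(\varepsilon^4),\qquad \partial_v\log\pi_\sigma=\bar f-q+O(\varepsilon^3),\qquad \partial_t\log\pi_\sigma=O(\varepsilon^2).$$
These estimates may be differentiated in $t$, since derivatives fall on the Gaussian kernel and on $q$, and never on $f$. Therefore
$$\widehat W_\sigma(t,q(t))=W(t)+O(\varepsilon^4),\quad\text{with all derivatives in }t.\tag{14}$$
The same expansion at level $\varsigma\sigma$ shows that $\widehat W_{\varsigma\sigma}(t,q(t,\varsigma))$ and its derivatives in $(t,\varsigma)$ are $O(\varepsilon^2)$. Thus $\widehat W_\sigma\circ X_\sigma$ is $O(\varepsilon^2)$ on $\bar\Omega$, and remains so after applying $\sigma\nabla_u$ or $\sigma\partial_\sigma$.

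**Harmonic coordinates.** Define
$$\mathsf g_k=\nabla X_{\sigma_k}^\top\nabla X_{\sigma_k},\qquad \mathcal A_k=\varpi_k\sqrt{\det\mathsf g_k}\,\mathsf g_k^{-1},$$
where $\varpi_k=1$ in case (i) and $\varpi_k=\exp(2\eta_k^{-2}\,\widehat W_{\sigma_k}\circ X_{\sigma_k})$ in case (ii). Define $\mathcal A_\infty$ in the same way from $X$, with weight $1$.

Choose $b\in(0,\alpha)$, with $b<2(\alpha-\theta)$ in case (ii). Then $\varpi_k-1=O(\sigma^b)$ and $\nabla\varpi_k=O(\sigma^{b-1})$. Also, $\nabla X_\sigma$ is bounded in $C^\alpha$, while $\nabla X_\sigma-\nabla X$ and $\sigma\partial_\sigma\nabla X_\sigma$ are $O(\varepsilon)$. Interpolation and the bounds on consecutive ratios in the schedule give
$$\|\mathcal A_k-\mathcal A_\infty\|_{C^{b/2}}\to0,\qquad \|\mathcal A_{k+1}-\mathcal A_k\|_\infty\le C\sigma_k^b/k=o(\sigma_k^2).$$

We use the following elliptic estimates (Gilbarg & Trudinger, 2001, Theorems 8.16, 8.33 and 8.34), which are elementary when $r=1$. Let $\mathcal A$ be uniformly elliptic, and let $\mathcal A$ and a vector field $\mathbf f$ belong to $C^{b/2}(\bar\Omega)$. Then $\operatorname{div}(\mathcal A\nabla e)=\operatorname{div}\mathbf f$ has a unique solution with zero boundary values, and
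$$\|e\|_\infty\le C\|\mathbf f\|_\infty,\qquad \|e\|_{C^{1,b/2}}\le C\|\mathbf f\|_{C^{b/2}}.$$

For large $k$ and for $k=\infty$, let $\psi_k:\Omega\to\mathbb R^r$ solve $\operatorname{div}(\mathcal A_k\nabla\psi_k)=0$ componentwise, with $\psi_k(u)=u$ on $\partial\Omega$. Applying the estimates to differences gives
$$\psi_k\to\psi_\infty\ \text{in }C^1(\bar\Omega),\qquad \|\psi_{k+1}-\psi_k\|_\infty=o(\sigma_k^2).\tag{15}$$
Since $\mathcal A_\infty(0)=I$, rescaling $\Omega$ to the unit ball shows that $\|\nabla\psi_\infty-I\|\le1/2$ when $\Omega$ is small. Hence $\Psi=\psi_\infty\circ X^{-1}$ is a bi-Lipschitz $C^1$ chart of $S$.

Let $\mathcal O$ be the ball about $a_*$ in $\mathbb R^d$ whose radius is a quarter of that of $\Omega$. For $x$ near $\mathcal O$ and within $O(\sigma_k^{1+\alpha})$ of $S$, set $\Psi_k(x)=\psi_k(u)$, where $X_{\sigma_k}(u)$ is the point of $S_{\sigma_k}$ nearest to $x$. In a frame based near $x=(t,v)$, the squared distance along the graph of $q$ is strongly convex on bounded sets. So the nearest point $(p,q(p))$ is unique, and
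$$p=t+\nabla q(p)^\top(v-q(p)).\tag{16}$$

Let $a_k$ be a measurably chosen nearest point to $x^k$ on $S$, and put $d_k=A^\top w^{k+1}+\lambda\nabla g(a_k)$.

**Lemma E.1.** *For regular steps with $x^k\in\mathcal O$ and $k$ large,*
$$\Psi_{k+1}(x^{k+1})-\Psi_k(x^k)=-\tau_k\,\mathrm d\Psi(a_k)P_{a_k}d_k+m_k+o(\tau_k),$$
*where $\mathbb E[m_k\mid\mathcal F_k]=0$ and $\|m_k\|\le C\sigma_k\nu_k$.*

*Proof.* Work in the frame $(a_k,\sigma_k)$, with all expectations conditional on $\mathcal F_k$. Let $\chi(t)$ be $\sigma^{-1}\psi_k$ evaluated at the point $(t,q(t))$ of $S_\sigma$, minus its value at $t=0$. Its gradient is bounded, and (15) gives $\nabla\chi=\mathrm d\Psi(a_k)+o(1)$ on bounded sets.

The equation for $\psi_k$ is a weighted Laplace–Beltrami equation on $S_\sigma$. It therefore holds for $\chi$ with the metric $I+\nabla q^\top\nabla q$, which is $I+O(\varepsilon^2)$ with all derivatives. The coefficients have bounded derivatives of each order, so interior Schauder estimates bound $\chi$ in $C^3$ on bounded sets. Using (14), and $\varepsilon\le\eta$ in case (ii), we obtain
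$$\operatorname{tr}\nabla^2\chi=O(\varepsilon^2)\ \text{ in case (i)},\qquad \operatorname{tr}\nabla^2\chi=-2\eta^{-2}\nabla\chi\,\nabla W+O(\varepsilon^2)\ \text{ in case (ii)}.\tag{17}$$

Put $\hat t=t+\eta\xi$. By (8), $t'-\hat t=O(\varepsilon\nu+\sigma)$. Expand $\chi(t')$ about $\hat t$. The quadratic remainder is $o(\sigma)$ by (13). The term $\eta\nabla\chi(\hat t)\nabla\bar f(\hat t)^\top\zeta$ has mean zero. The term $\nabla\chi(\hat t)(\nabla W(t)+\eta E\xi)$ has mean $\nabla\chi(t)\nabla W(t)+O(\varepsilon^2\eta^2)$. Thus
$$\mathbb E\chi(t')=\mathbb E\chi(\hat t)+\nabla\chi(t)\nabla W(t)-\frac\sigma\lambda\nabla\chi(t)P_{a_k}d_k+o(\sigma).$$

The heat equation gives
$$\mathbb E\chi(\hat t)-\chi(t)=\frac12\int_0^{\eta^2}\mathbb E\operatorname{tr}\nabla^2\chi(t+\sqrt s\,\xi)\,ds+o(\sigma).$$
Here cutting off $\chi$ away from $t$ and truncating the noise cost less than any power of $\sigma$.

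In case (i), this integral and $\nabla\chi\nabla W$ are both $O(\varepsilon^2)=o(\sigma)$. In case (ii), the second derivatives of $\nabla\chi\nabla W$ are $O(\varepsilon^2)$. By (17), the integral term then equals $-\nabla\chi(t)\nabla W(t)+O(\varepsilon^2\eta^2)$, which cancels the drift due to $W$. In both cases,
$$\mathbb E\chi(t')-\chi(t)=-\frac\sigma\lambda\,\mathrm d\Psi(a_k)P_{a_k}d_k+o(\sigma).$$

We now pass from $\chi$ to $\Psi_k$. Implicit differentiation of (16) shows that $\partial_vp=O(\varepsilon)$ and that $p(t,\bar f(t))-t=O(\varepsilon^2)$ in $C^2$. So the function $R(t)=\chi(p(t,\bar f(t)))-\chi(t)$ is $O(\varepsilon^2)$ in $C^2$. By (7) and (13),
$$\sigma^{-1}\big(\Psi_k(x^{k+1})-\Psi_k(x^k)\big)=(\chi+R)(t')-(\chi+R)(t)+o(\sigma).$$
This quantity is $O(\nu)$. The contribution of $R$ to its mean is at most
$$C\varepsilon^2\big(\|\mathbb E(t'-t)\|+\mathbb E\|t'-t\|^2\big)=O\big(\varepsilon^2(\sigma+\nu^2)\big)=o(\sigma).$$
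Let $m_k$ be $\Psi_k(x^{k+1})-\Psi_k(x^k)$ minus its conditional mean.

It remains to replace $\Psi_k(x^{k+1})$ by $\Psi_{k+1}(x^{k+1})$. By (16) and the smooth dependence of $q$ on $\varsigma$, the chart coordinate of the nearest point moves by $O(\sigma/k)$. Together with (13) and (15), this makes the change $o(\sigma^2)$. □

*Proof of Theorem 3.* Set $m_k=0$ when Lemma E.1 does not apply. Over a window that starts at $i$ and has total stepsize at most a fixed constant, the squared bounds on $m_k$ sum to $O(i^{-2c})$ by (13). The maximal Azuma inequality and the Borel–Cantelli lemma show that the partial sums of $m_k$ over such windows tend to zero almost surely. Also, $\Psi_k(x^k)-\Psi(a_k)\to0$. Hence
$$\Psi(a_j)-\Psi(a_i)=-\sum_{k=i}^{j-1}\tau_k\,\mathrm d\Psi(a_k)P_{a_k}d_k+o(1)\qquad(i\to\infty),\tag{18}$$
uniformly over such windows during which the iterates stay in $\mathcal O$. Finitely many sets $\mathcal O$ cover $S$. Fix a sample path on which (18) holds for each of them.

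**Limit curves.** View $a_k$ and $d_k$ as step functions of the time $\sum_{i<k}\tau_i$. Since $d_k$ is bounded and the charts are bi-Lipschitz, (18) bounds the displacement over a short time interval by a constant times its length, plus $o(1)$. Every sequence of time shifts tending to infinity thus has a subsequence along which $a_k$ converges locally uniformly to a Lipschitz curve $x(\cdot)$ in $S$. We may also assume that $d_k$ converges weakly in $L^2_{\rm loc}$ to some $d(\cdot)$.

By Section 2.1, $w^{k+1}\in\partial h(z^{k+1})$ and $z^{k+1}-Aa_k\to0$. The map $\partial h$ is locally bounded, with closed graph and convex values. Mazur's lemma therefore gives $d(t)\in\partial F(x(t))$ almost everywhere. Passing to the limit in (18) gives $\dot x=-P_xd$. Since $F$ is the sum of a finite convex function and a $C^1$ function, the chain rule yields
$$\frac{d}{dt}F(x(t))=-\|P_{x(t)}d(t)\|^2\quad\text{almost everywhere}.$$
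The set $\mathcal C$ is closed. So if $x(0)\notin\mathcal C$, then $F(x(t))<F(x(0))$ for all $t>0$.

**Convergence.** Suppose $F(a_k)$ does not converge. Choose $c_1<c_2$ strictly between its lower and upper limits, with $c_1\notin F(\mathcal C)$. There are infinitely many upcrossings of $[c_1,c_2]$, and the displacement bound keeps their durations bounded below. Shift time to the start of each upcrossing. The resulting limit curve starts at level $c_1$, hence outside $\mathcal C$, and stays at or above that level for a positive time. This is a contradiction.

So $F(a_k)$ converges, and $F$ is constant on every limit curve. Every cluster point of $(a_k)$ is the start of a limit curve and therefore lies in $\mathcal C$. Since $x^k-a_k\to0$, both conclusions follow.

**Approach to the manifold.** We adapt the argument of Anonymous (2027, Lemma H.1), using the original Gaussian noise. The posterior variance equals $\sigma^2\operatorname{div}D_\sigma(u)$ and is at least $\operatorname{dist}(D_\sigma(u),S)^2$. Since $D_\sigma$ is bounded uniformly in $\sigma$, Gaussian integration by parts gives, whenever $\rho_k>0$,
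$$\mathbb E\delta_{k+1}^2\le\frac{\sigma_k^2}{\rho_k}\,\mathbb E\langle n^k,x^{k+1}\rangle\le C\frac{\sigma_k^2}{\rho_k}.$$
If $\limsup_k\rho_k/\sigma_k^2=\infty$, Fatou's lemma gives $\liminf_k\delta_k=0$ almost surely. □

**The Sard condition for curves.** Let $r=1$. In arclength, $F$ is Lipschitz on $S$. At $x\in\mathcal C$, the subgradient inequality gives $F(y)\ge F(x)-o(\|y-x\|)$ for $y\in S$. The arclength derivative therefore vanishes at every point of $\mathcal C$ where it exists. Hence $F(\mathcal C)$ has measure zero.
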